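\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Three-Way Conflicts in Wireless Scheduling:\\ A Tight Triple-Logarithmic Bound in Fading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conflict graph replaces the cumulative interference of the physical model by a list of forbidden pairs of links. With power control and non-uniform rates, this loses a factor $\Theta(\log\log\Delta)$, where $\Delta$ is the diversity of effective link lengths. \emph{How much of the loss remains if we may also forbid triples?}

We show that the answer is $\Theta(\log\log\log\Delta)$, for interference-limited networks with thresholds at least $1$ in metrics whose doubling dimension is below the path loss exponent. There is a hypergraph with edges of size at most three such that every independent set is feasible and every feasible set splits into $O(\log\log\log\Delta)$ independent sets. No such hypergraph does better in the worst case, even on the line and even if it is tailored to the instance. The gain is specific to non-uniform rates: with uniform thresholds, no fixed edge size improves on the factor $\Theta(\log^*\Delta)$ of graphs.
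\end{abstract}

\section{Introduction}

Interference adds up. A transmission can fail because of many distant senders, none of which would matter alone, so the minimal infeasible sets of the physical model can be arbitrarily large. Halld\'orsson and Tonoyan~\cite{HT17,HT18} showed that pairs nevertheless describe the model well. They construct a conflict graph whose independent sets are feasible, and in which every feasible set can be colored with $O(\log\log\Delta)$ colors. They call this number of colors the \emph{tightness}, and show that their bound is optimal for conflict graph formulations. If all links use the same rate, the tightness drops to $\Theta(\log^*\Delta)$~\cite{HT15}.

This leaves open whether the higher price of non-uniform rates comes from using small constraints, or from using constraints of size exactly two. At first sight a third link should not help. If a receiver tolerates a million weak interferers, then seeing two of them says hardly more than seeing one. We show that the third link reduces the tightness exponentially, and we determine the new value up to a constant factor.

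The setting is that of~\cite{HT17}. Powers can be chosen freely, noise is neglected, thresholds are at least $1$, and the metric is \emph{fading}: its doubling dimension is smaller than the path loss exponent.

\subparagraph*{Our Results}
\begin{itemize}
\item Conflicts of at most three links give tightness $O(\log\log\log\Delta)$. More precisely, if the thresholds are at most $\beta$, the tightness is $O(\log^*\Delta+\log\log\log\min\{\beta,\Delta\})$.
\item This is optimal in both parameters, already on the line. The lower bound makes no assumption about how the conflicts are chosen.
\item With uniform thresholds, conflicts of any fixed size have worst-case tightness $\Omega(\log^*\Delta)$ on the line, which graphs already attain.
\end{itemize}
These results concern the accuracy of the representation. We do not give algorithms for optimizing over the new hypergraphs, and we claim no new approximation ratio. For conflicts of a fixed size $k\ge4$ and general thresholds, the optimal tightness is left between $\Omega(\log^*\Delta)$ and $O(\log\log\log\Delta)$.

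\subparagraph*{Related work}
The closest work is~\cite{HT15,HT17} and its extended treatment~\cite{HT18}, which regards the physical model as a hypergraph and sketches it by a graph. The lower bounds there concern scale-free rules on pairs of links. We borrow from these papers the observation that the longer neighbors of a link grow rapidly in length, and our pair conflicts are variants of theirs. For feasibility we use a sufficient condition of Kesselheim~\cite{K12}. Hypergraph interference models have been studied for cellular systems~\cite{SS98} and for maximal scheduling~\cite{LN12,G26}. We know of no earlier bound on tightness as a function of the edge size.

Several combinatorial ideas come from elsewhere. Random graphs with no large independent set and no small dense subgraph go back to Erd\H{o}s~\cite{E62}. The lower bound for triples uses a multicolor form of a theorem of Erd\H{o}s and Hajnal~\cite{EH89}. The bound for larger edges uses their iterated partite hypergraphs~\cite{EH72} and the substitution argument of Alon, Pach and Solymosi~\cite{APS01}. We prove the versions we need, since the dependence on the parameters matters.

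\subparagraph*{Paper Organization}
Sec.~\ref{S:method} outlines the method and Sec.~\ref{S:model} fixes the model. The hypergraph is constructed and analyzed in Sec.~\ref{S:upper}, and the lower bounds are in Sec.~\ref{S:lower}. Three combinatorial lemmas are proved in the appendix.

\section{Approximation Method}\label{S:method}

Let $\cH$ be a hypergraph on a set $L$ of links. It has \emph{rank $k$} if its edges have at most $k$ elements. A set is \emph{independent} if it contains no edge. We extend two notions of~\cite{HT17} from rank two to any rank.

\textbf{Refinement.} $\cH$ is a refinement of the physical model if all its independent sets are feasible.

\textbf{Tightness.} The tightness of $\cH$ is the least $\tau$ such that every feasible subset of $L$ can be partitioned into $\tau$ independent sets.

To see the use of triples, suppose that a large link $i$ tolerates about $n$ small links out of many more candidates. A graph of small tightness must make nearly all the candidates adjacent to $i$. With triples, we instead draw a sparse graph on the candidates with independence number about $n$, and forbid each of its edges together with $i$. When a feasible set is colored, only a \emph{vertex cover} of this graph then has to avoid the color of $i$.

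A small link can lie in the graphs of about $\log\log\Delta$ larger links of a feasible set. The main work is to choose the graphs so that they have vertex covers which overlap only $O(\log\log\log\Delta)$ times.

\section{Model}\label{S:model}

Each link $i$ of the finite set $L$ has two endpoints, a sender $s_i$ and a receiver $r_i$, in a metric space with distance $d$. It has length $l_i=d(s_i,r_i)>0$ and threshold $\beta_i\ge1$. We write $d_{ij}=d(s_i,r_j)$, and $d(i,j)$ for the least distance between an endpoint of $i$ and an endpoint of $j$. The path loss exponent is $\alpha$.

\textbf{Effective Length.} The effective length of $i$ is $\lambda_i=\beta_i^{1/\alpha}l_i$, and the \emph{diversity} of $L$ is $\max_{i,j}\lambda_i/\lambda_j$. We fix an order $\prec$ of the links by non-decreasing effective length. A set $S$ is \emph{feasible} if there are powers $P_i>0$ with
\[
P_i/\lambda_i^\alpha\ \ge\sum_{j\in S\setminus\{i\}}P_j/d_{ji}^\alpha\qquad\text{for all }i\in S .
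\]

\textbf{Metrics.} We assume constants $0<m<\alpha$ and $C_0\ge1$ such that, for $0<\rho\le r$, a ball of radius $r$ contains at most $C_0(r/\rho)^m$ points of any $\rho$-separated set (a set with mutual distances at least $\rho$). Hidden constants may depend on $\alpha$, $m$ and $C_0$. Logarithms are binary, and in asymptotic bounds they are taken to be at least $1$.

\textbf{Feasibility Conditions.} Define
\[
w(i,j)=\left(\frac{\lambda_i\lambda_j}{d_{ij}d_{ji}}\right)^{\alpha}
\qquad\text{and}\qquad
W(i,j)=w(i,j)+\left(\frac{\lambda_j}{d_{ij}}\right)^{\alpha}+\left(\frac{\lambda_j}{d_{ji}}\right)^{\alpha}.
\]
If $S$ is feasible, then $P_j\ge\lambda_j^\alpha P_i/d_{ij}^\alpha$ for distinct $i,j\in S$. Substituting this in the constraint of $i$ gives
\begin{equation}\label{E:nec}
\sum_{j\in S\setminus\{i\}}w(i,j)\le1\qquad\text{for all }i\in S .
\end{equation}
In the other direction we have the following.

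\begin{lemma}[{Kesselheim~\cite[Thm.~1]{K12}}]\label{L:kess}
There is a constant $c_0=c_0(\alpha)>0$ such that a set $S$ is feasible whenever $\sum_{j\in S,\,j\prec i}W(i,j)\le c_0$ for all $i\in S$.
\end{lemma}

Finally, let $j\prec i$ and $\delta=d(i,j)$. One of $d_{ij},d_{ji}$ is at most $\delta+l_j$, and the other is at most $\delta+l_j+l_i$. Hence
\begin{equation}\label{E:up}
d_{ij}d_{ji}\le(\delta+\lambda_j)(\delta+2\lambda_i).
\end{equation}
If $\delta\ge\lambda_j$, then $l_i\le d_{ij}+l_j+d_{ji}\le3\max\{d_{ij},d_{ji}\}$, so $d_{ij}d_{ji}\ge\delta l_i/3$ and
\begin{equation}\label{E:W}
W(i,j)\le(3^\alpha+2)\,\beta_i\,(\lambda_j/\delta)^\alpha .
\end{equation}

\section{Conflict Hypergraph Approximation of Physical Model}\label{S:upper}

We first define the hypergraph, then prove that it is a refinement, and then bound its tightness.

\begin{theorem}\label{T:upper}
In the model of Sec.~\ref{S:model}, every set of links with diversity at most $\Delta$ and thresholds in $[1,\beta]$ has a refinement of rank $3$ with tightness $O(\log^*\Delta+\log\log\log\min\{\beta,\Delta\})$. In particular, the tightness is $O(\log\log\log\Delta)$.
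\end{theorem}

\subparagraph*{Conflict Hypergraphs}
The triples come from the following graphs, which are constructed in Appendix~\ref{A:upper}.

\begin{lemma}\label{L:graph}
Let $V$ be a $1$-separated set of at most $N$ points, where $N\ge2$, and let $0<p\le C_0^{-4}$. There is a graph on $V$ with the following properties.
\begin{enumerate}[(i)]
\item Every independent set has size $O(p^{-1}\log N)$.
\item A set of diameter at most $p^{-1/(4m)}$ spans no edge. The edges between two disjoint such sets form a matching of size $O(1)$.
\item If non-empty sets $A_1,\dots,A_M\subseteq V$ satisfy $\sum_u(1+\diam A_u)^{2m}\le1/p$, then their union spans $O(M\log N)$ edges.
\end{enumerate}
\end{lemma}

Scale the metric so that all effective lengths lie in $[1,\Delta]$. Fix $\theta$ with $\frac{\alpha}{2\alpha-m}<\theta<1$, then a sufficiently large constant $K\ge20$, and then a sufficiently large integer constant $T_0$. Put
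\[
T=T_0+\left\lceil\min\left\{\log\Delta,\ \tfrac{2}{\alpha-m}\log(K\beta)\right\}\right\rceil,
\qquad
R(x)=(K\beta\log^2x)^{1/(\alpha-m)} .
\]
Our goal is tightness $O(\log^*\Delta+\log\log T)$.

A link $j$ has \emph{class} $t$ if $2^t\le\lambda_j<2^{t+1}$. For each $t$, fix a maximal $2^t$-separated subset $V_t$ of the space. Represent each link $j$ of class $t$ by a point $x_j\in V_t$ within distance $2^t$ of $s_j$. Both endpoints of $j$ are then within $3\cdot2^t$ of $x_j$.

For a pair $j\prec i$ with $j$ of class $t$, write $\Lambda=\lambda_i/2^t$. We say that $j$ is \emph{attached} to an endpoint $e$ of $i$ if
\[
\Lambda\le2^T\quad\text{and}\quad d(e,x_j)\le2^t\Lambda^\theta .
\]
If both endpoints of $i$ qualify, $j$ is attached only to the sender.

\begin{definition}
In the hypergraph $\cH$, a pair $j\prec i$ is an edge
\begin{itemize}
\item of type 1, if $d(i,j)\le K\lambda_j$;
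\item of type 2, if $\Lambda>2^T$ and $d(i,j)\le2^tR(\Lambda)$;
\item of type 3, if $j$ is attached to an endpoint of $i$ and $w(i,j)>T^{-5}$.
\end{itemize}
For an endpoint $e$ of $i$ and integers $t,a$, the \emph{bundle} $(e,t,a)$ of $i$ consists of the links $j$ of class $t$ that are attached to $e$, form no pair edge with $i$, and satisfy $2^{-a-1}<w(i,j)\le2^{-a}$. A non-empty bundle is given a graph from Lemma~\ref{L:graph} on the points of $V_t$ within distance $2^{t+T}$ of $e$, with distances measured in units of $2^t$ and with
\[
p=T^42^{-a},\qquad N=C_02^{mT}.
\]
A triple $\{i,j,j'\}$ is an edge of $\cH$ if $j$ and $j'$ lie in the same bundle of $i$ and $x_jx_{j'}$ is an edge of its graph.
\end{definition}

The lemma applies because a non-empty bundle has $2^{-a}<2T^{-5}$, so that $p<2/T$. The nets and the graphs can be fixed in advance for given $\Delta$ and $\beta$. Whether two or three links conflict then does not depend on the other links.

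\subparagraph*{Refinement: Feasibility of Independent Sets}
Let $S$ be independent and let $i\in S$. We verify the condition of Lemma~\ref{L:kess}. Since $S$ has no edge of type 1, its links of class $t$ have senders more than $K2^t$ apart, and so have distinct representatives. For a link $j\prec i$ of class $t$ in $S$, define the integer $y$ by $2^y\le d(i,j)/2^t<2^{y+1}$. Then $2^{y+1}>K$, and by the packing assumption there are $O(2^{my})$ links with given $t$ and $y$. We split the links $j\prec i$ of $S$ into three groups.

\emph{Links attached to an endpoint of $i$.} Here $\lambda_j\le d(i,j)\le2\lambda_i$, so~\eqref{E:up} gives $w(i,j)\ge(\lambda_j/(8d(i,j)))^\alpha$. It follows that $W(i,j)=O(w(i,j))$ and $w(i,j)\ge(16\cdot2^T)^{-\alpha}$. These links therefore lie in $O(T^2)$ bundles, since $t$ and $a$ each take $O(T)$ values. In each bundle they form an independent set of its graph, so they number $O(p^{-1}\log N)=O(2^aT^{-3})$ and contribute $O(T^{-3})$. The total is $O(1/T)$.

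\emph{Unattached links with $\Lambda\le2^T$.} Here $2d(i,j)\ge d(i,j)+3\cdot2^t>2^t\Lambda^\theta$, so $\Lambda<2^{(y+2)/\theta}$. Thus each $y$ occurs with $O(y)$ classes $t$, and
\[
W(i,j)=O\big(\Lambda^\alpha2^{-2\alpha y}+2^{-\alpha y}\big)=O\big(2^{(\alpha/\theta-2\alpha)y}\big).
\]
The total is $O\big(\sum_{2^{y+1}>K}y\,2^{(m+\alpha/\theta-2\alpha)y}\big)$. The exponent is negative by the choice of $\theta$, so this tends to $0$ as $K$ grows.

\emph{Links with $\Lambda>2^T$.} Here $2^{y+1}>R(\Lambda)$, as there is no edge of type 2. By~\eqref{E:W}, one class contributes $O(\beta R(\Lambda)^{m-\alpha})=O(1/(K\log^2\Lambda))$. The values of $\log\Lambda$ for successive classes differ by $1$, so the total is $O(1/K)$.

For large $K$ and $T_0$, the three totals add up to at most $c_0$. Hence $S$ is feasible.

\subparagraph*{Tightness of Refinement}
The next lemma supplies vertex covers with small overlap. It is proved in Appendix~\ref{A:upper}.

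\begin{lemma}\label{L:cover}
Consider a rooted forest with at most $D$ nodes on each root-to-leaf path. Each node $v$ has a finite set $C_v$. The sets of the roots are disjoint, and the sets of the children of $v$ are disjoint subsets of $C_v$. Each node $v$ also has a graph $G_v$ whose vertices lie in the sets of its children. Suppose that, for some $B\ge1$ and $E\ge2$ and for every $v$:
\begin{enumerate}[(a)]
\item no edge of $G_v$ lies inside the set of a child, and the edges between the sets of two children form a matching of size at most $B$;
\item each edge of $G_v$ can be assigned to one of its ends so that the set of each child receives at most $E$ edges.
\end{enumerate}
Then the graphs $G_v$ have vertex covers such that no point lies in more than $\log\log E+\log(BD^2)+3$ of them.
\end{lemma}

We will apply it with $B=O(1)$, $E=O(T)$ and $D=O(\log T)$.

\begin{proof}[Proof of Theorem~\ref{T:upper}]
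It remains to color a feasible set $S$. By~\eqref{E:up}, an edge of type 1 has $w(i,j)\ge((K+1)(K+2))^{-\alpha}$. By~\eqref{E:nec}, these edges form a graph of bounded degree on $S$. After splitting $S$ into $O(1)$ parts, we may therefore assume that
\begin{equation}\label{E:sep}
d(i,j)>K\lambda_j\qquad\text{for all }j\prec i\text{ in }S .
\end{equation}
We will give each $j\in S$ a set of $O(\log^*\Delta+\log\log T)$ \emph{rivals} $i\succ j$, so that every edge inside $S$ contains some link together with one of its rivals. This suffices: color the links in decreasing order, each with a color that none of its rivals has.

The rivals are chosen separately for each class. Fix a class $t$ and rescale so that $2^t=1$. By~\eqref{E:sep}, the links of class $t$ in $S$ have distinct representatives $x_j$, which we simply call points.

\medskip\noindent\emph{Step 1: edges of type 2.}
Let $j$ have class $t$, and let $i_1\prec i_2\prec\cdots$ be the larger links of $S$ that form an edge of type 2 with $j$. If there are any, then $2^T<\Delta$, so the definition of $T$ gives $K\beta\le2^{T(\alpha-m)/2}\le\lambda_{i_r}^{(\alpha-m)/2}$. Moreover,
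\[
K\lambda_{i_r}<d(i_r,i_{r+1})\le2R(\lambda_{i_{r+1}})+2\le4R(\lambda_{i_{r+1}}).
\]
Together these give $\log\lambda_{i_{r+1}}\ge\lambda_{i_r}^{(\alpha-m)/4}$. Since $2^{T_0}<\lambda_{i_r}\le\Delta$, there are $O(\log^*\Delta)$ such links. They all become rivals of $j$.

\medskip\noindent\emph{Step 2: a forest of clusters.}
The \emph{zone} of an endpoint of a link $i\in S$ is the set of points whose links are attached to it. If a zone of $i$ is non-empty, then $\lambda_i\le2^T$, and $K<\lambda_i^\theta+1$ by~\eqref{E:sep}. In particular $\lambda_i\ge2$.

Process the non-empty zones in increasing order of their links. For each, create a node $v$, and denote the zone by $Z_v$, its endpoint by $e_v$, and the effective length of its link by $\lambda_v$. The children of $v$ are the current roots $u$ for which $C_u$ meets $Z_v$, and $C_v$ is the union of $Z_v$ and these sets $C_u$. The sets of the current roots stay disjoint throughout. We claim:
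\begin{enumerate}[(F1)]
\item All points of $C_v$ are within $5\lambda_v^\theta$ of $e_v$.
\item If a child $u$ of $v$ belongs to a different link, then $\lambda_u\le\lambda_v^\theta/10$.
\item If $v$ belongs to link $i$, a descendant $u$ of $v$ belongs to $i'\ne i$, and $x_j\in C_u$, then $w(i,i')=\Theta(\lambda_{i'}^\alpha\,w(i,j))$.
\end{enumerate}
We prove (F1) and (F2) by induction. For a child $u$ of a different link,
\[
K\lambda_u<d(e_u,e_v)\le5\lambda_u+\lambda_v^\theta .
\]
This gives (F2), and also $\diam C_u\le10\lambda_u\le\lambda_v^\theta$. So the set of the first node of a link lies within $2\lambda_v^\theta$ of its endpoint. The second node may have the first as a child, and its set lies within $\lambda_v^\theta+4\lambda_v^\theta$ of its endpoint. This proves (F1).

For (F3), each endpoint of $j$ is within $3+5\lambda_{i'}+\lambda_{i'}\le d(i,i')/2$ of each endpoint of $i'$. So $d_{ij}$ and $d_{ji}$ are within a factor $2$ of $d_{ii'}$ and $d_{i'i}$, respectively. As $1\le\lambda_j<2$, the claim follows.

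A link has at most two nodes. By (F2), if $u$ is $2q$ levels below $v$, then
\begin{equation}\label{E:shrink}
2\le\lambda_u\le\lambda_v^{\theta^q}.
\end{equation}
Hence the forest has height $O(\log T)$. There is also an $h=O(\log\log T)$ such that every node $u$ with a descendant $h$ levels below it satisfies $\lambda_u^{(\alpha-m)/2}\ge T^6$.

\medskip\noindent\emph{Step 3: shallow points.}
Fix an even constant $c\ge2$ such that $\eta=\theta^{c/2-1}$ is at most $\min\{\frac18,\frac{\alpha-m}{4m}\}$. A point of $Z_v$ is \emph{deep at $v$} if it lies in the set of a node $h+c$ levels below $v$. If $x_j\in Z_v$ is not deep at $v$, we make the link of $v$ a rival of $j$. The nodes whose sets contain $x_j$ form a path, so this adds at most $h+c$ rivals.

Now let $x_j$ be deep at $v$, and let $i$ be the link of $v$. Let $u'$ be the node two levels below $v$ whose set contains $x_j$. Its link $i'$ differs from $i$ and satisfies $\lambda_{i'}^{(\alpha-m)/2}\ge T^6$. By (F3) and~\eqref{E:nec}, $w(i,j)=O(T^{-12})$. Thus $\{i,j\}$ is not an edge, and all edges of type 3 have been accounted for. The link $j$ lies in some bundle $(e_v,t,a)$, and (F3) gives $\lambda_{i'}^\alpha=O(2^aw(i,i'))$. With $p=T^42^{-a}$, we obtain
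\begin{equation}\label{E:slack}
\lambda_{i'}^{(\alpha+m)/2}\le\lambda_{i'}^\alpha\,T^{-6}=O(T^{-2})\cdot\frac{w(i,i')}{p}.
\end{equation}

\medskip\noindent\emph{Step 4: deep points.}
Let $G_v$ be the graph on the points deep at $v$ in which two points are adjacent if their links share a bundle of $i$ and they are adjacent in its graph. We check conditions (a) and (b) of Lemma~\ref{L:cover}, with the nodes $c$ levels below $v$ in the role of children.

Fix one bundle $(e_v,t,a)$. For a node $u$ that is $c$ levels below $v$, let $A_u\subseteq C_u$ consist of the points that are deep at $v$ and belong to this bundle. Discard the empty sets $A_u$. Let $u'$ be the ancestor of $u$ two levels below $v$, and let $i'$ be its link. By (F1) and~\eqref{E:shrink}, $\diam A_u\le10\lambda_{i'}^\eta$. By~\eqref{E:slack}, $1/p\ge\lambda_{i'}^m$. For large $T_0$ it follows that
\[
\diam A_u\le10\lambda_{i'}^{1/8}\le\lambda_{i'}^{1/4}\le p^{-1/(4m)},
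\]
so Lemma~\ref{L:graph}(ii) applies to the sets $A_u$.

The set $C_{u'}$ has $O(\lambda_{i'}^m)$ points, and so contains $O(\lambda_{i'}^m)$ of the sets $A_u$. Their contribution to $\sum_u(1+\diam A_u)^{2m}$ is $O(\lambda_{i'}^{m+2m\eta})=O(\lambda_{i'}^{(\alpha+m)/2})$. Each link $i'$ has at most two nodes, so~\eqref{E:slack} and~\eqref{E:nec} yield
\[
\sum_u(1+\diam A_u)^{2m}\le\frac{O(T^{-2})}{p}\sum_{i'\in S\setminus\{i\}}w(i,i')\le\frac1p .
\]
By Lemma~\ref{L:graph}(iii), any $M$ of the sets $A_u$ span $O(MT)$ edges, so one of them meets only $O(T)$ of these edges. Assign those edges to it, remove it, and repeat. Each $A_u$ receives $O(T)$ edges.

By (F3), $w(i,j)$ varies by only a constant factor over the points $x_j\in C_u$. So each $C_u$ meets $O(1)$ bundles of $i$, and different bundles are disjoint. Conditions (a) and (b) therefore hold for $G_v$ with $B=O(1)$ and $E=O(T)$.

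Finally, split the nodes by their depth modulo $c$. Each part is a forest in which the parent of a node is its ancestor $c$ levels up. Applying Lemma~\ref{L:cover} to these $c$ forests gives vertex covers of all the graphs $G_v$, with each point in $O(\log\log T)$ of them. If $x_j$ is in the cover of $G_v$, we make the link of $v$ a rival of $j$.

Consider a triple edge $\{i,j,j'\}\subseteq S$ with $j,j'$ of class $t$. Both points lie in one zone $Z_v$ of $i$. Either one of them is not deep at $v$, or they form an edge of $G_v$. In both cases $i$ is a rival of $j$ or of $j'$.
\end{proof}

\section{Optimality of $O(\log\log\log\Delta)$-Tightness}\label{S:lower}

The following bounds hold for every refinement, including those designed for the given instance.

\begin{theorem}\label{T:lower}
Let $\alpha>1$. For every sufficiently large $\Delta$, each of the following holds for some set of links on the line with diversity at most $\Delta$.
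\begin{enumerate}[(a)]
\item The links have unit length and thresholds in $[1,\Delta^\alpha]$, and every refinement of rank $3$ has tightness $\Omega(\log\log\log\Delta)$.
\item The links have unit length and thresholds in $[1,\Delta^\alpha]$, and every refinement of rank $2$ has tightness $\Omega(\log\log\Delta)$.
\item All thresholds equal $1$, and every refinement of rank $k$ has tightness $\Omega(\log^*\Delta)$. Here $k\ge2$ is any constant fixed in advance.
\end{enumerate}
\end{theorem}

Part (b) is the bound of~\cite{HT17,HT18} without their assumptions on the conflict rule. We include it because our rule is not scale-free, and (b) shows that the improvement is due to the triples. Part (c) matches the upper bound of~\cite{HT15} for graphs. Combining Theorem~\ref{T:upper}, part (c), and part (a) with $\min\{\Delta,\beta^{1/\alpha}\}$ in place of $\Delta$ gives the following.

\begin{corollary}
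In a Euclidean space of dimension less than $\alpha$, consider the instances with diversity at most $\Delta$ and thresholds in $[1,\beta]$. The optimal tightness of rank $3$ is, in the worst case, $\Theta(\log^*\Delta+\log\log\log\min\{\beta,\Delta\})$.
\end{corollary}

The instances are built recursively from one large link and many copies of the previous instance. The next lemma, proved in Appendix~\ref{A:lower}, selects a few copies in which the large link excludes almost everything. It is essential that $M$ does not depend on $n$.

\begin{lemma}\label{L:select}
Fix integers $k,b\ge2$. For all integers $z\ge1$ and $n\ge2$ there are $M=M(z)$ and $N=N(z,n)$ with the following property. If $G_1,\dots,G_z$ are $(k-1)$-uniform hypergraphs on the same $N$ vertices, each with independence number at most $n$, then on some set of $M$ vertices each of them has independence number at most $M/b$. One can take
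\[
\begin{array}{lll}
k=2:& M=1, & N=zn+1;\\[2pt]
k=3:& M\le2b^2z, & \log N=O(zM\log^2n);\\[2pt]
k\ge4:& M=(k-1)^{z\lceil k\ln b\rceil}, & \log N\le(M+1)^M\log(n+1).
\end{array}
\]
The hidden constant is absolute.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
Let $k$ be the rank, let $\tau\ge1$ be an integer, and put $b=2\tau$. We construct an instance with no refinement of rank $k$ and tightness at most $\tau$, and then bound its diversity.

Define $z_0=1$, $z_{r+1}=1+M(z_r)z_r$ and $\sigma=z_b$. By~\eqref{E:W} and Lemma~\ref{L:kess}, there is a constant $A_0\ge1$ such that any set of at most $q$ links of threshold $1$ is feasible if all its pairs satisfy $d(i,j)\ge A_0q\min\{l_i,l_j\}$.

We build instances $L_0,\dots,L_b$. The instance $L_r$ lies in an interval of length $X_r$, and its lengths and effective lengths lie in $[1,X_r]$. We start with a single unit link of threshold $1$ and $X_0=1$. Put
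\[
n_r=\lceil(4A_0\sigma^2X_r)^\alpha\rceil,\qquad N_r=N(z_r,k\tau n_r).
\]
The instance $L_{r+1}$ consists of a \emph{top link} and $N_r$ translated, and possibly scaled, copies of $L_r$, such that:
\begin{enumerate}[(P1)]
\item every set of at most $\sigma$ links is feasible;
\item every set formed by taking at most one link from each copy is feasible;
\item a feasible set containing the top link has at most $n_r$ other links.
\end{enumerate}
In the two constructions we abbreviate $X=X_r$ and $N=N_r$.

\medskip\noindent\emph{Construction for (a) and (b).}
The powers $P_i=\lambda_i^{\alpha/2}$ show that a set of at most $q$ links is feasible if all its pairs satisfy $d(i,j)\ge q\sqrt{\lambda_i\lambda_j}$. We maintain this inequality with $q=\sigma$ for all pairs, which gives (P1).

Let $Y=4N^2\sigma^2X$. Place $N$ translates of $L_r$ from position $Y$ rightwards, with gaps of length $N\sigma X$ between their intervals. This gives (P2). The top link $i$ occupies $[-1,0]$ and has effective length
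\[
X_{r+1}=16N^4\sigma^2X .
\]
All distances between its endpoints and the copies lie in $[Y,2Y]$. Since $Y=\sigma\sqrt{X_{r+1}X}$ and $2Y\le X_{r+1}$, the invariants are preserved. Every other link $j$ has $w(i,j)\ge(X_{r+1}/(4Y^2))^\alpha=(4\sigma^2X)^{-\alpha}$, so~\eqref{E:nec} gives (P3).

\medskip\noindent\emph{Construction for (c).}
Let $A=A_0\sigma$. We maintain $d(i,j)\ge A\min\{l_i,l_j\}$ for all pairs, which gives (P1).

Let $F=N+2$. For $u=1,\dots,N$, scale $L_r$ by $F^u$ and place it in $[AXF^u,(A+1)XF^u]$. The gap after copy $u$ is at least $ANXF^u$, which gives (P2). The top link $i$ occupies $[-Y,0]$, where $Y=(A+1)XF^N$, and we set $X_{r+1}=2Y$. The invariants are preserved. A link $j$ of copy $u$ has $l_j\ge F^u$ and $d_{ij}d_{ji}\le2Y(A+1)XF^u$. So $w(i,j)\ge(4AX)^{-\alpha}$, which gives (P3).

\medskip\noindent\emph{No refinement has tightness at most $\tau$.}
Suppose that $\cH$ is such a refinement of $L_b$. We claim that every copy of $L_r$ arising in the construction contains a sequence of $z_r$ distinct links, with non-negative weights $\omega_1,\dots,\omega_{z_r}$ depending only on $r$, such that
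\begin{center}
the total weight is $r+1$, and every independent subset has weight at most $2$.
\end{center}
For $r=0$, give the single link weight $1$. For the step from $r<b$ to $r+1$, take such a sequence in each of the $N_r$ copies, and let $i$ be the top link. For each position $g\le z_r$, define a $(k-1)$-uniform hypergraph $G_g$ on the copies: $k-1$ copies form an edge if their $g$-th links together with $i$ contain an edge of $\cH$.

Let $I$ be independent in $G_g$, with $|I|\ge k-1$. The $g$-th links of the copies in $I$ are feasible by (P2), so some $|I|/\tau$ or more of them are independent in $\cH$. They remain independent when $i$ is added, because an edge through $i$ would yield an edge of $G_g$ inside $I$. They are thus feasible together with $i$, and (P3) gives $|I|\le\tau n_r$. Hence $G_g$ has independence number at most $k\tau n_r$.

Choose $M=M(z_r)$ copies by Lemma~\ref{L:select}. The new sequence consists of $i$, with weight $1$, and the sequences of these copies, with their weights divided by $M$. The total weight is $r+2$. An independent subset without $i$ has weight at most $2$ by induction. One that contains $i$ includes the $g$-th link of at most $M/b$ of the copies, for each $g$. Its weight is at most $1+(r+1)/b\le2$. This proves the claim.

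For $r=b$ we obtain $\sigma$ links, which are feasible by (P1). Their total weight is $2\tau+1$, so $\tau$ independent sets cannot cover them. This is a contradiction.

\medskip\noindent\emph{The diversity.}
The diversity of $L_b$ is at most $X_b$. Let $\xi_r=\log(2\sigma X_r)$. Since $\tau\le\sigma$, we have $\log(k\tau n_r)=O(\xi_r)$.

In case (a), $z_{r+1}\le3b^2z_r^2$, so $\log\sigma=2^{O(b)}$. Since $z_rM(z_r)\le\sigma$, we have $\log N_r=O(\sigma\xi_r^2)$, and hence $\xi_{r+1}=O(\sigma\xi_r^2)$. Therefore $\log\xi_b=O(2^b\log\sigma)=2^{O(b)}$, so $\log\log\log X_b=O(\tau)$.

In case (b), $\sigma=b+1$ and $\xi_{r+1}=O(\xi_r)$, so $\log\log X_b=O(\tau)$.

In case (c), $z_{r+1}\le2^{O(z_r\log b)}$, so $\log^*\sigma=O(b)$. Also, $X_{r+1}$ is bounded by a constant number of exponentiations of $\sigma+X_r$. Hence $\log^*X_b=O(\tau)$.

In each case, take the largest $\tau$ for which the bound guarantees $X_b\le\Delta$.
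\end{proof}

\appendix

\section{Omitted Proofs: Lemmas for Thm.~\ref{T:upper}}\label{A:upper}

\begin{proof}[Proof of Lemma~\ref{L:graph}]
Let $\rho=p^{-1/(4m)}\ge1$. Choose a maximal $\rho$-separated set of centers in $V$, and partition $V$ into \emph{cells} by assigning each point to a nearest center. A cell has at most $C_0\rho^m\le p^{-1/2}$ points. Color the cells greedily with $O(1)$ colors so that centers within distance $3\rho$ get different colors. A set of diameter at most $\rho$ then meets at most one cell of each color.

Independently for each pair $Q,Q'$ of distinct cells of the same color, insert \emph{at most one} edge between them, choosing each of the $|Q||Q'|$ possible edges with probability $p$. This is possible because $p|Q||Q'|\le1$. Property (ii) always holds: a set of diameter at most $\rho$ spans no edge, and two such sets are joined by at most one edge in each color.

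For (i), let $q=\lceil8p^{-1}\ln N\rceil\ge2p^{-1/2}$. Any $q$ points in cells of one color contain at least $q^2/4$ pairs from distinct cells. They are independent with probability at most $\exp(-pq^2/4)\le N^{-2q}$. So, except with probability $N^{-q}\le1/4$, every independent set has fewer than $q$ points of each color.

For (iii), consider the balls whose center is a point of $V$ and whose radius is the distance from the center to a point of $V$. There are at most $N^2$ of them. Each $A_u$ lies in such a ball of radius $\rho_u\le\diam A_u$, and this ball has at most $C_0(1+\rho_u)^m$ points. Fix $M$ balls with $\sum_u(1+\rho_u)^{2m}\le1/p$. The number of edges in their union is a sum of independent indicator variables, one for each pair of cells. By the Cauchy--Schwarz inequality, its mean is at most
\[
p\Big(\sum_uC_0(1+\rho_u)^m\Big)^2\le C_0^2M .
\]
Let $E=\lceil\max\{6C_0^2,4\log N\}\rceil$. By the Chernoff bound, there are $EM$ or more edges with probability at most $2^{-EM}\le N^{-4M}$. A union bound over all $M$ and all choices of balls gives failure probability at most $\sum_{M\ge1}N^{-2M}\le1/3$. Thus all three properties hold with positive probability.
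\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:cover}]
We choose the covers from the roots downwards. The \emph{load at $v$} of a point $x\in C_v$, written $\ell_v(x)$, is the number of proper ancestors of $v$ whose cover contains $x$. For each edge of $G_v$, select one end as follows.
\begin{itemize}
\item If the ends have different loads, select the end of smaller load.
\item If both loads are $0$, select the end given by condition (b).
\item If both loads equal $\ell\ge1$, compare the two children whose sets contain the ends. Select the end in the set with fewer points of load $\ell$ at $v$, breaking ties arbitrarily.
\end{itemize}
The selected points form the cover of $G_v$. For $a\ge1$, define
\[
\Phi_a(v)=\sum_{x\in C_v:\ \ell_v(x)\ge a}2^{\ell_v(x)-a}.
\]
For a child $u$ of $v$, let $t_a(u)$ be the number of points of $C_u$ selected for an edge of $G_v$ whose ends both have load $a-1$. We claim that
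\begin{equation}\label{E:pot}
\Phi_a(u)\le\Phi_a(v)+t_a(u).
\end{equation}
Each point counted by $t_a(u)$ adds $1$ to the sum. Let $x\in C_u$ be any other selected point, and fix an edge $xy$ for which it was selected. The term of $x$ grows by $2^{\ell_v(x)-a}$ if $\ell_v(x)\ge a$, by $1$ if $\ell_v(x)=a-1$, and otherwise not at all. In the first case $\ell_v(y)\ge\ell_v(x)$, and in the second $\ell_v(y)\ge a$. So the growth is at most the term of $y$ in $\Phi_a(v)$. That term is absent from $\Phi_a(u)$, since $y\notin C_u$. By the matching condition, distinct points $x$ have distinct partners $y$. This proves~\eqref{E:pot}.

By condition (b), $t_1(u)\le E$. Now let $a\ge2$, and suppose that $C_u$ has $z\ge1$ points of load $a-1$ at $v$. At most $\Phi_{a-1}(v)/z$ children have $z$ or more such points, and each is joined to $C_u$ by at most $B$ edges. Hence
\[
t_a(u)\le\min\{z,\ B\,\Phi_{a-1}(v)/z\}\le\sqrt{B\,\Phi_{a-1}(v)} .
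\]
If $C_u$ has no such point, then $t_a(u)=0$.

Let $\Phi_a^*=\max_v\Phi_a(v)$. The potentials vanish at the roots, so summing~\eqref{E:pot} along a path gives $\Phi_1^*\le DE$ and $\Phi_a^*\le D\sqrt{B\Phi_{a-1}^*}$. By induction,
\[
\Phi_a^*\le BD^2E^{2^{1-a}} .
\]
For $a=1+\lceil\log\log E\rceil$, this is at most $2BD^2$. A point that lies in $\ell\ge a$ covers has load $\ell$ at a child of the last node that selects it. So $2^{\ell-a}\le2BD^2$, which gives the stated bound.
\end{proof}

\section{Omitted Proofs: The Lemma for Thm.~\ref{T:lower}}\label{A:lower}

\begin{proof}[Proof of Lemma~\ref{L:select}]
For $k=2$, all but at most $n$ vertices are edges of $G_g$. Among $zn+1$ vertices, one is therefore an edge of every $G_g$.

For $k\ge3$, a \emph{pattern} is a $(k-1)$-uniform hypergraph whose edges have colors in $\{1,\dots,z\}$. An \emph{embedding} is an injection of its vertices that maps each edge of color $g$ to an edge of $G_g$. It suffices to embed a pattern on $M$ vertices in which every color has independence number at most $M/b$.

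\medskip\noindent\emph{The case $k=3$.}
Take a prime $q$ with $\max\{z,b\}\le q\le2\max\{z,b\}$, and the vertex set $\{1,\dots,b\}\times\mathbb{Z}_q$. Thus $M=bq\le2b^2z$. Join $(x,y)$ and $(x',y')$ in color $g$ if $x\ne x'$ and $y-y'\equiv g(x-x')\pmod q$. No pair gets two colors. Each color consists of $q$ disjoint cliques of size $b$, so its independence number is $M/b$.

We follow the argument of Erd\H{o}s and Hajnal~\cite{EH89}. Let $Q=4M^2(2n)^M$, $h=\lfloor\log n\rfloor+1$ and $N=Q^{zh}$. Suppose that the pattern has no embedding.

First we show that every vertex set $U$ with $|U|\ge Q$ contains a \emph{sparse pair}: disjoint sets $A,A'$ of size at least $2|U|/Q$ such that, for some color $g$, each vertex of $A$ has fewer than $|A'|/(2n)$ neighbors in $A'$ in the graph $G_g$.

Give the pattern vertices disjoint candidate sets in $U$ of size at least $|U|/(2M)$, and try to embed them one at a time. A candidate for the current vertex $x$ is \emph{bad} for a later vertex $y$ if $xy$ has a color $g$ and the candidate is $G_g$-adjacent to less than a $1/(2n)$ fraction of the candidates for $y$. If some candidate is bad for no $y$, we use it and restrict the later candidate sets to its appropriate neighborhoods. All candidate sets keep size at least $(2n)^{-M}|U|/(2M)$. Since there is no embedding, at some step every candidate for $x$ is bad. At least a $1/M$ fraction of them are bad for the same $y$. These and the candidates for $y$ form a sparse pair.

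Next we show, by induction on $h_1+\dots+h_z$, that for integers $0\le h_g\le h$, every set $U$ of size at least $Q^{h_1+\dots+h_z}$ contains a $G_g$-independent set of size $2^{h_g}$ for some $g$. This is trivial if some $h_g$ is $0$.

Otherwise take a sparse pair $A,A'$ in $U$, with color $g$, and apply the induction hypothesis to $A$ with $h_g$ lowered by one. If it returns another color, we are done. If not, we get a $G_g$-independent set $I\subseteq A$ of size $2^{h_g-1}\le n$. At least half of $A'$, and hence at least $|U|/Q$ vertices, have no $G_g$-neighbor in $I$. Apply the same hypothesis to these vertices. Either it returns another color, or it returns a set whose union with $I$ is $G_g$-independent and has size $2^{h_g}$.

Taking all $h_g=h$ gives an independent set of size $2^h>n$, a contradiction. So the pattern embeds, and $\log N=zh\log Q=O(zM\log^2n)$.

\medskip\noindent\emph{The case $k\ge4$.}
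The vertices of the pattern are the words of length $z\lceil k\ln b\rceil$ over $k-1$ letters. Give each color to $\lceil k\ln b\rceil$ of the positions. A set of $k-1$ words is an edge if the words agree before some position and are pairwise different at it. The edge gets the color of that position. In a set with no edge of color $g$, each prefix has at most $k-2$ continuations at every position of color $g$. The set therefore has size at most $M(1-\frac1{k-1})^{k\ln b}\le M/b$.

By extending one prefix at a time, this pattern arises from a single vertex in at most $M$ substitutions. A substitution replaces a vertex by $k-1$ twins, each inheriting its edges, and adds the twins as a new edge of a prescribed color.

Suppose that every $N'$ vertices contain an embedding of the current pattern, which has $a\le M$ vertices. Let $N''=(n+1)(N')^M$. By double counting, any $N''$ vertices contain at least $\binom{N''}{a}/\binom{N'}{a}\ge(N''/N')^a$ embeddings. At least $N''/(N')^a\ge n+1$ of them agree outside the vertex to be replaced. Their images of that vertex contain an edge of the prescribed color, which gives an embedding of the next pattern. Starting from $N'=1$, we end with $\log N\le(M+1)^M\log(n+1)$.
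\end{proof}

\end{document}
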